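# QuIC Injectivity from Four Amplitudes: A Short Proof and the Limits of Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Miller and Lee on the QuIC graph embedding states that, at angles outside $\pi\mathbb Q$, the output state of the one-repetition circuit determines the labeled graph. We prove it from a single identity: once the mixer is undone, two vertices are adjacent exactly when a $2\times2$ determinant of amplitudes is nonzero. The proof uses no auxiliary lemma, needs fewer hypotheses, and allows an unknown global phase.

We then examine what survives measurement. The corollary that the sorted output distribution is a complete isomorphism invariant is false as stated: we give admissible angles at which two non-isomorphic six-vertex graphs have the same distribution. At positive algebraic angles, including those selected for the QuIC experiments, the unsorted distribution does determine the labeled graph, for any number of repetitions.

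## I. Introduction

A graph representation can separate only those graphs that its encoding keeps distinct. For a quantum encoding, information can be lost at three points: when the state is prepared, when it is measured, and when vertex labels are discarded.

QuIC, introduced by Miller and Lee [1], prepares a state from degree-dependent rotations, one Ising gate per edge, and a uniform mixer. Their main theorem [1, Theorem 3] says that preparation loses nothing. Its proof recovers the encoder from amplitude moduli by inverting a tangent, and then compares phases at all bitstrings. Irrationality turns equality of phases into equality of integer cut values, and a lemma on multilinear polynomials recovers the edges from the cut function.

This paper replaces that chain with a direct test for one edge. Two products of amplitudes contain exactly the same encoder factors, so the encoder never has to be recovered. The products differ only through the gate joining the two vertices, so the cut function never has to be recovered either. We first give this proof and then, separately, treat measured distributions.

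### A. Contributions

**Statevector contribution.**

1. A short proof of the injectivity theorem under weaker hypotheses (Theorem 2). The whole argument appears in Section IV-B and uses only the definition of the circuit.

**Distribution-level contributions.**

2. A counterexample to the completeness claim of [1, Corollary 4] (Theorem 5).
3. Injectivity of the unsorted distribution at positive algebraic angles, for every repetition count (Theorem 6).

## II. Related Work

Two lines of work are relevant: recovery of pair interactions, and graph invariants obtained from quantum circuits.

### A. Pair Interactions and Graph States

In a positive binary Markov random field, a pair interaction is the logarithm of a cross-product ratio of four probabilities, with all other sites set to zero. This is the second-order term in Besag's treatment of the Hammersley–Clifford theorem [2]. Our edge test applies that classical idea to complex amplitudes. In quantum terms it is the usual determinant test for entanglement of two qubits. Hein et al. [3] survey states made by commuting Ising gates under the name of weighted graph states.

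### B. Quantum Graph Invariants

Mills et al. [4] build invariants from measurements of graph states, and Szegedy [5] builds them from QAOA energies. Beasley and Montanaro [6, Section 3] reconstruct labeled graphs from IQP and QAOA distributions by expanding at angles that shrink with the graph size. They leave as a conjecture the completeness of an IQP invariant based on probability multiplicities [6, Conjecture 6.5].

### C. Positioning This Proof

The only earlier proof of QuIC injectivity that we know is the one in [1]. We keep its cancellation of the mixer and its cut formula for the phases. The factor $2$ in our identity is also the edge coefficient, up to sign, in its reconstruction lemma. The simplification comes from reading that coefficient directly from four amplitudes.

Theorem 6 uses a small-angle expansion, as [6] does. It reaches fixed angles through the Lindemann–Weierstrass theorem [7], a tool applied to circuit complexity in [8]. Its last step is the two-variable Efron–Stein argument [9].

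## III. QuIC Circuit Construction

Let $G=([n],E)$ be a simple undirected graph with adjacency matrix $A$, degrees $d_v$, and maximum degree $d_{\max}$. We identify a bitstring with its support $S\subseteq[n]$, and abbreviate $\{u\}$ and $\{u,v\}$ to $u$ and $uv$. The number of edges with exactly one end in $S$ is $\mathrm{cut}(S)$. The three real angles of [1] are written

$$\alpha=\theta_{\rm enc},\qquad \gamma=\theta_{\rm ent},\qquad \beta=\theta_{\rm mix}.$$

The gates are $R_X(\theta)=e^{-i\theta X/2}$ and $R_{ZZ}(\theta)=e^{-i\theta Z\otimes Z/2}$, where $X,Y,Z$ denote the Pauli matrices.

**Encoding layer.** Put $\phi_v=\alpha d_v/d_{\max}$, with $\phi_v=0$ whenever $d_v=0$. Then $U_{\rm enc}=\bigotimes_v R_X(\phi_v)$.

**Entangling layer.** The operator $U_{\rm ent}$ applies $R_{ZZ}(\gamma)$ to every edge. A cut edge contributes $e^{i\gamma/2}$ and any other edge contributes $e^{-i\gamma/2}$. Thus $U_{\rm ent}$ multiplies $|S\rangle$ by $e^{i\gamma(\mathrm{cut}(S)-|E|/2)}$.

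**Mixing layer.** The operator $U_{\rm mix}=R_X(\beta)^{\otimes n}$ does not depend on the edges.

**Output.** After $r$ repetitions, the state and its distribution are

$$|\psi_G\rangle=(U_{\rm mix}U_{\rm ent})^rU_{\rm enc}|0\rangle^{\otimes n},\qquad p_G(S)=|\langle S|\psi_G\rangle|^2 .$$

Listing the values of $p_G$ from largest to smallest gives $\tilde p(G)$.

## IV. Mathematical Properties of the Ideal Circuit

All states and probabilities below are exact. The appendix is needed only for Section IV-C.

### A. Permutation Invariance

Let $P_\sigma$ permute the qubits according to a permutation $\sigma$ of $[n]$. We recall the following fact from [1] for use in Corollary 4.

**Theorem 1 (Permutation invariance).** *For every $\sigma$, we have $|\psi_{\sigma(G)}\rangle=P_\sigma|\psi_G\rangle$, and hence $\tilde p(\sigma(G))=\tilde p(G)$.*

*Proof.* Relabeling conjugates every layer by $P_\sigma$, which fixes $|0\rangle^{\otimes n}$ and permutes the basis states. ∎

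### B. Injectivity and Completeness

**Theorem 2 (One-repetition statevector injectivity).** *Let $r=1$, let $\alpha,\gamma\notin\pi\mathbb Q$, and let $\beta$ be arbitrary. If graphs $G$ and $H$ on $[n]$ have the same output state up to a global phase, then $G=H$.*

*Proof.* Undo the mixer. The resulting amplitudes are

$$a(S)=\langle S|U_{\rm mix}^{-1}|\psi_G\rangle
=e^{i\gamma(\mathrm{cut}(S)-|E|/2)}\prod_{w\in S}\Big(-i\sin\frac{\phi_w}{2}\Big)\prod_{w\notin S}\cos\frac{\phi_w}{2}.$$

For $u\ne v$, the products $a(u)a(v)$ and $a(\varnothing)a(uv)$ contain the same sines and cosines. Their cut values total $d_u+d_v$ and $d_u+d_v-2A_{uv}$, respectively. Hence

$$a(u)\,a(v)=e^{2i\gamma A_{uv}}\,a(\varnothing)\,a(uv). \tag{1}$$

Each $\phi_w$ is a rational multiple of $\alpha\notin\pi\mathbb Q$, so no cosine vanishes, and a sine vanishes only at an isolated vertex. In particular, $a(u)a(v)\neq0$ when $uv$ is an edge. Since $e^{2i\gamma}\ne1$, equation (1) gives

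$$uv\in E\iff a(u)\,a(v)\neq a(\varnothing)\,a(uv). \tag{2}$$

This test depends only on the output state and is unaffected by a global phase. So $G$ and $H$ have the same edges. ∎

*Remark 3.* Theorem 2 contains [1, Theorem 3], which also assumes $\alpha<\pi$, $\beta\notin\pi\mathbb Q$, and exact equality of the vectors. The only property of $\gamma$ used above is $\gamma\notin\pi\mathbb Z$, and for $n\ge4$ this is necessary. Indeed, if $\gamma\in\pi\mathbb Z$, then $R_{ZZ}(\gamma)$ is a scalar multiple of $I$ or $Z\otimes Z$. The edge sets $\{12,34\}$ and $\{13,24\}$ then give the same state.

**Corollary 4 (Completeness of the state up to relabeling).** *Under the angle and repetition hypotheses of Theorem 2, $G\cong H$ if and only if $|\psi_H\rangle$ equals $P_\sigma|\psi_G\rangle$, up to a global phase, for some $\sigma$.*

*Proof.* By Theorems 1 and 2, the condition on $\sigma$ is equivalent to $H=\sigma(G)$. ∎

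### C. From Statevectors to Distributions

Corollary 4 of [1] makes the stronger claim that, at $r=1$ and angles outside $\pi\mathbb Q$, equality $\tilde p(G)=\tilde p(H)$ forces $G\cong H$. Its proof assumes that different states have different distributions, and that sorting keeps different isomorphism classes apart. Neither follows from injectivity, and the claim itself fails.

**Theorem 5 (A collision at admissible angles).** *Let $r=1$. There are $\alpha,\gamma,\beta\in(0,\pi)\setminus\pi\mathbb Q$ at which*

$$G=K_3\sqcup K_3\qquad\text{and}\qquad H=K_3\sqcup 3K_1$$

*satisfy $p_G=p_H$. In particular, $\tilde p(G)=\tilde p(H)$ although $G\not\cong H$.*

The angles are $(\alpha,\gamma,\beta)\approx(0.848,\,0.575,\,2.476)$. At these angles, a measured triangle looks exactly like three isolated vertices. Appendix A-A gives the exact values and the proof.

A different arithmetic condition rules out collisions of unsorted distributions.

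**Theorem 6 (Distribution injectivity at algebraic angles).** *Let $\alpha,\gamma,\beta$ be positive algebraic numbers and let $r\ge1$. If graphs $G$ and $H$ on $[n]$ satisfy $p_G=p_H$, then $G=H$.*

Appendix A-B proves this using the same four outcomes as in (2).

## V. Discussion

The edge test uses the encoder only through its product form and its nonvanishing amplitudes. Degree encoding is therefore not the source of injectivity. The same proof works for any product input with no zero amplitudes, including $|+\rangle^{\otimes n}$.

Theorem 6 covers the angles $(2.875,\,2,\,0.1)$ selected in [1], at both $r=1$ and $r=2$. It also proves the multi-repetition conjecture of [1, Appendix F] in the case of positive algebraic angles, without assuming a common encoder.

**Limitations.** Theorem 6 concerns unsorted distributions and gives no bound on the number of shots. Theorem 5 uses specially chosen angles, so it does not contradict the experiments in [1].

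**Future work.** We leave open whether the sorted distribution is complete at generic angles, or at the angles selected in [1].

## VI. Conclusion

One-repetition QuIC injectivity follows from the four-amplitude identity (1), which tests each edge separately. The state up to qubit permutation is therefore a complete isomorphism invariant. The irrational-angle condition alone does not extend that guarantee to the measured distribution.

## Appendix A: Mathematical Proofs for Distributions

### A. A Collision at Admissible Angles

*Proof of Theorem 5.*

**Choice of angles.** The polynomial

$$g(x)=x^4-4x^3+2x^2+2x+1$$

satisfies $g(1.51)>0>g(1.52)$. Fix a root $w\in(1.51,1.52)$ and put

$$c=\frac1w,\qquad \mu=3w-w^2-1,\qquad z=\mu-c,\qquad \tau=\frac{\mu-1}{z(1+c^2)}.$$

Since $\mu=\frac54-(w-\frac32)^2$, we obtain

$$0.657<c<0.663,\qquad 1.249<\mu<1.25,\qquad 0.586<z<0.593,\qquad 0.29<\tau<0.30.$$

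Define $\alpha,\gamma\in(0,\pi/2)$ and $\beta\in(\pi/2,\pi)$ by

$$\cos\alpha=c,\qquad \sin^2\gamma=\tau,\qquad \tan\beta=-z/\sin\alpha .$$

Substituting the definitions of $c$ and $\mu$ gives

$$(\mu+1)(1+c^2)=\mu+3c,$$

$$(\mu^2+\mu+1)(1+c^2)-3(1+c\mu)=c^2(w-1)^2g(w)=0.$$

Multiply these identities by $\tau z$, and use $\mu=c+z$ and the definition of $\tau$. We get

$$\begin{aligned}
\mu-1&=\tau z(1+c^2),\\
\mu^2-1&=\tau z(4c+z),\\
\mu^3-1&=3\tau z(1+c^2+cz).
\end{aligned}\tag{3}$$

**Equality of distributions.** Both graphs have maximum degree $2$, and the circuit factors over components. It therefore suffices to compare a triangle, with encoding angle $\alpha$ at each vertex, to three isolated vertices.

A distribution on three bits is determined by the means of its $\pm1$-valued parities. For isolated vertices, a parity of $k$ bits has mean $\cos^k\beta$. For the triangle, write

$$R_X(\beta)^\dagger ZR_X(\beta)=(\cos\beta)N,\qquad N=Z+(\tan\beta)Y.$$

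By symmetry, every parity of $k$ bits has mean $m_k\cos^k\beta$, where $m_k$ is the expectation of $N^{\otimes k}\otimes I^{\otimes(3-k)}$ just before the mixer. We must show that $m_1=m_2=m_3=1$.

Let $\xi=R_X(\alpha)|0\rangle$, $P=(1+c)/2$, and $Q=(1-c)/2$. The matrices with entries $\bar\xi_jN_{jl}\xi_l$ and $\bar\xi_j\delta_{jl}\xi_l$ are, respectively,

$$B=\begin{pmatrix}P&z/2\\ z/2&-Q\end{pmatrix},\qquad D=\begin{pmatrix}P&0\\0&Q\end{pmatrix}.$$

With $M_k=B^{\otimes k}\otimes D^{\otimes(3-k)}$, we have

$$m_k=\sum_{S,T}e^{i\gamma(\mathrm{cut}(T)-\mathrm{cut}(S))}(M_k)_{S,T}.$$

The matrix $M_k$ is real and symmetric, and its entries sum to $\mu^k$. A triangle has cut value $0$ at $000$ and $111$, and cut value $2$ elsewhere. Hence

$$m_k=\mu^k+2(\cos2\gamma-1)s_k=\mu^k-4\tau s_k,$$

where $s_k$ sums the entries of $M_k$ in rows $000,111$ and outside columns $000,111$. Reading off these entries gives

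$$\begin{aligned}
4s_1&=2z(P^2+Q^2)=z(1+c^2),\\
4s_2&=4z(P^2-Q^2)+z^2(P+Q)=z(4c+z),\\
4s_3&=6z(P^2+Q^2)+3z^2(P-Q)=3z(1+c^2+cz).
\end{aligned}$$

By (3), $m_1=m_2=m_3=1$.

**Irrationality.** The polynomial $g(x+1)=x^4-4x^2-2x+2$ is irreducible by Eisenstein's criterion at $2$. Its resolvent cubic $y^3+4y^2-8y-36$ is also irreducible: a rational root would be an even integer, forcing $8\mid36$.

An irreducible rational quartic with irreducible resolvent cubic has Galois group $A_4$ or $S_4$ [10, Section 14.6]. In either group, a point stabilizer is maximal and not normal. So the only subfield of $\mathbb Q(w)$ that is Galois over $\mathbb Q$ is $\mathbb Q$ itself.

If $\theta\in\pi\mathbb Q$, then $4\cos^2\theta=2+e^{2i\theta}+e^{-2i\theta}$ is an algebraic integer in a cyclotomic field, and so generates a Galois extension of $\mathbb Q$. If it also lies in $\mathbb Q(w)$, it must be an ordinary integer. However, the three numbers

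$$\begin{aligned}
4\cos^2\alpha&=4c^2\in(1.7,\,1.8),\\
4\cos^2\gamma&=4(1-\tau)\in(2.8,\,2.9),\\
4\cos^2\beta&=\frac{4(1-c^2)}{1-c^2+z^2}\in(2.4,\,2.6)
\end{aligned}$$

lie in $\mathbb Q(w)$ and are not integers. Thus $\alpha,\gamma,\beta\notin\pi\mathbb Q$. ∎

### B. Injectivity at Algebraic Angles

We use the Lindemann–Weierstrass theorem [7, Theorem 1.4]: *if $\lambda_1,\dots,\lambda_m$ are distinct algebraic numbers, then $e^{\lambda_1},\dots,e^{\lambda_m}$ are linearly independent over the algebraic numbers.*

*Proof of Theorem 6.*

**Scaling the angles.** Let $p_G(S;t)$ be the probability at angles $(t\alpha,t\gamma,t\beta)$. The difference $p_G(S;t)-p_H(S;t)$ is a finite sum $\sum_j b_je^{i\omega_jt}$ with algebraic $b_j$ and distinct algebraic $\omega_j$. It vanishes at $t=1$, so every $b_j$ is zero, and it vanishes for all $t$. It therefore suffices to recover $G$ from the functions $p_G(S;t)$ as $t\to0^+$.

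**Expanding a probability.** Fix an outcome $S$. Expand its amplitude over histories $h=(S_1,\dots,S_r)$, where $S_j$ is the basis state at the $j$th entangling layer. Up to a global phase, the amplitude is

$$\sum_h w_h(t)\,e^{it\gamma F(h)},\qquad F(h)=\sum_{j=1}^r\mathrm{cut}(S_j),$$

where $w_h$ is a product of $R_X$ matrix entries. The sum of the $w_h$ is the amplitude with the entanglers removed:

$$W_S=\prod_{v\in S}\Big(-i\sin\frac{t(\phi_v+r\beta)}2\Big)\prod_{v\notin S}\cos\frac{t(\phi_v+r\beta)}2 .$$

This has order exactly $t^{|S|}$. Each bit flip in a history contributes an imaginary factor of size $O(t)$, and the number of flips has the parity of $|S|$. So the ratios $q_h=w_h/W_S$ are real and sum to $1$. They tend to zero unless each vertex of $S$ flips exactly once and no other vertex flips.

The limits of the $q_h$ form a probability distribution on these remaining histories. Under it, the numbers $T_v$ of entangling layers after the flip of $v\in S$ are independent, with

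$$\Pr(T_v=r)=\frac{\phi_v}{\phi_v+r\beta},\qquad \Pr(T_v=j)=\frac{\beta}{\phi_v+r\beta}\quad(0\le j<r).$$

Let $V_S$ be the variance of $F$ under this distribution. Then

$$\frac{p_G(S;t)}{|W_S|^2}=\sum_{h,h'}q_hq_{h'}\cos\big(t\gamma(F(h)-F(h'))\big)=1-\gamma^2V_S\,t^2+o(t^2).$$

Since $W_\varnothing W_{uv}=W_uW_v$ and $V_\varnothing=0$, it follows that

$$\frac{p_G(\varnothing;t)\,p_G(uv;t)}{p_G(u;t)\,p_G(v;t)}=1+\gamma^2(V_u+V_v-V_{uv})\,t^2+o(t^2). \tag{4}$$

**Detecting an edge.** We have $V_u=d_u^2\operatorname{Var}T_u$, and likewise for $v$. For the outcome $uv$,

$$F=d_uT_u+d_vT_v-2A_{uv}\min(T_u,T_v).$$

If $uv\notin E$, independence gives $V_{uv}=V_u+V_v$.

Suppose that $uv\in E$. Increasing $T_u$ by one changes $F$ by $d_u$ or $d_u-2$. As $d_u\ge1$, the function $F$ is $d_u$-Lipschitz in $T_u$. A variance is half the mean squared difference of two independent copies, so $\operatorname{Var}(F\mid T_v)\le V_u$. In the same way, $\operatorname{Var}(F\mid T_u)\le V_v$. Therefore

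$$\begin{aligned}
V_u+V_v-V_{uv}&\ge \mathbb E\operatorname{Var}(F\mid T_v)+\mathbb E\operatorname{Var}(F\mid T_u)-\operatorname{Var}F\\
&=\mathbb E\Big[\big(F-\mathbb E[F\mid T_u]-\mathbb E[F\mid T_v]+\mathbb EF\big)^2\Big],
\end{aligned}$$

where the equality follows by expanding the square and using independence.

The last expression vanishes only if $F$ is a function of $T_u$ plus a function of $T_v$. Because $\phi_u,\phi_v,\beta>0$, the support of $(T_u,T_v)$ contains $\{0,1\}^2$. There $\min(T_u,T_v)=T_uT_v$, which is not such a sum. Hence $V_u+V_v-V_{uv}>0$.

The coefficient of $t^2$ in (4) is thus positive on edges and zero on non-edges, so it determines $G$. ∎
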